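# Adaptive and strongly consistent estimation of a conditional density from a stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional density of a response at a fixed time, given the current covariate and the entire past, from the $n$ most recent observations of a stationary time series. Apart from stationarity we assume only that this density exists. Given any countable list of candidate estimates and a fixed $\eta\in(0,1/2]$, we construct an estimate which competes with every candidate using at most $(1-\eta)n$ observations. Its expected $L_1$–error is at most twice that of the $k$-th candidate plus a term of order $\sqrt{\log(k+1)/n}$. The main result is a maximal inequality of Doob's type, which bounds the largest error over all sample sizes from $n$ on in terms of the error of one such candidate. Consequently the estimate converges almost surely, as the observed past grows, whenever the expected errors of the candidates have infimum zero. As an application we choose the window, the lag and the bandwidths of the conditional kernel density estimate from finite grids. The selected estimate satisfies an oracle inequality with factor 3 and is strongly consistent for every process of the above kind.

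*AMS classification:* Primary 62G07; secondary 62M20, 60G10.

*Key words and phrases:* Conditional density estimation, $L_1$–error, bandwidth selection, stationary time series, maximal inequality, strong universal consistency.

## 1 Introduction

Suppose that we want to estimate a distribution in total variation. Even with independent data this is impossible in general (Devroye and Györfi (1990)). It becomes possible when a density exists, because the kernel estimate converges almost surely in $L_1$ for every density (Devroye (1983)). Moreover, the bandwidth can be chosen from the data so that the expected error is asymptotically within a factor 3 of the best one (Devroye and Lugosi (1996), building on Yatracos (1985)). The $L_1$ theory thus offers both strong universal consistency and adaptation.

Bott and Kohler (2014) obtained adaptation for conditional densities from independent data. They select the two bandwidths of the conditional kernel density estimate. The expected average $L_1$–error is then at most five times that of the best estimate based on half of the sample, plus a term of order $\sqrt{\log n/n}$. Li, Neykov and Balakrishnan (2021) give a related result for finitely many arbitrary candidates. The key observation of Bott and Kohler is that estimates can be compared although each conditional density is represented by a single data point.

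This is also the situation in a time series, where the past is new at every step. Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be stationary, and let $f$ be the conditional density of $Y_0$ given $X_0,Z_{-1},Z_{-2},\dots$. We look for estimates $\hat f_n$, based on $X_0,Z_{-1},\dots,Z_{-n}$, which are adaptive and satisfy

$$\int|\hat f_n(y)-f(y)|\,dy\to0\quad\text{a.s.}\tag{1}$$

Without mixing conditions many results for independent data fail. No estimate of the marginal density is consistent for all stationary ergodic processes (Adams and Nobel (1998)). Standard predictors which work under mixing can be inconsistent (Györfi, Morvai and Yakowitz (1998)).

Almost sure estimation of the conditional distribution given the infinite past was posed as a problem by Cover (1975). Ornstein (1978) solved it for finite alphabets. Algoet (1992) and Morvai, Yakowitz and Györfi (1996) solved it for real-valued data in the topology of weak convergence. Dębowski (2023) studies consistency in total variation by means of universal codes, for a finite reference measure and under an entropy condition.

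The classical schemes use the data very inefficiently. Morvai, Yakowitz and Algoet (1997) pointed this out and proposed more economical estimates, whose almost sure convergence they left open. The difficulty is easy to see. If a rate of convergence were known, one could thin out the sample sizes and apply the Borel–Cantelli lemma. But the rate is unknown and can be arbitrarily slow.

In this paper we show that efficiency need not be given up for almost sure convergence. From any list of estimates we construct a single estimate which competes with them in expectation with factor 2, and which satisfies a maximal inequality over all larger sample sizes (Theorem 1). For kernel estimates this yields adaptation together with (1), for every stationary process having a conditional density (Theorem 2). It also yields almost sure rates, with a logarithmic loss that cannot be avoided (Corollary 1 and Theorem 3). To our knowledge no strongly universally consistent estimate with such an oracle inequality was known, even for binary sequences.

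Several ingredients are taken from earlier work.

- For independent data the factor 2 is due to Bousquet, Kane and Moran (2019). Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026) obtained it with the optimal remainder; see also Zou (2026). Part a) of Theorem 1 adapts the multiplicative weights approach to this problem.
- Choosing a forecast as a fixed point against continuous tests is the defensive forecasting of Vovk, Takemura and Shafer (2005); see also Kakade and Foster (2008).
- Averaging a sequential method over its starting times is a standard device, cf., e.g., Han, Jana and Wu (2023).

The new step links different sample sizes. The estimate is tested against a smoothed version of its own first exit time from a neighbourhood of a candidate. This enforces the part of the martingale property which is used in the proof of Doob's inequality.

We write $\|g\|=\int|g(y)|\,dy$ for the $L_1$–norm, $|v|$ for the Euclidean norm, $z_+=\max\{z,0\}$, and Leb for Lebesgue measure. Logarithms are natural. The constants $c_1,c_2,\dots$ depend only on the parameter $\eta$ introduced below.

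Section 2 contains the estimate and the main results, Section 3 three examples, and Section 4 the proofs.

## 2 Main results

Our only assumption on the data is the following.

**(A)** The $\mathbb R^d\times\mathbb R$–valued sequence $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is strictly stationary. The conditional distribution of $Y_0$ given $\mathcal F_0=\sigma(X_0,Z_{-1},Z_{-2},\dots)$ has almost surely a Lebesgue density $f$.

We take $f$ jointly measurable in the data and in $y$. A *forecast with memory $n$* is a measurable function $g$ of $(X_0,Z_{-1},\dots,Z_{-n})$ with values in $L_1(\mathbb R)$. Its risk is
$$R(g)=\mathbf E\|g-f\|.$$
For any function $g$ of the data, $g[t]$ denotes the same function with time $t$ in the role of time $0$.

Fix $\eta\in(0,1/2]$ and a list $g_1,g_2,\dots$ of forecasts with finite memories $\mu_1,\mu_2,\dots$. Their values need not be densities. Put $n_0=1$ and, for $j\ge1$,
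$$m_j=\lceil\eta n_{j-1}/2\rceil,\quad n_j=n_{j-1}+m_j,\quad \delta_j=\frac1{4m_j},\quad \mathcal K_j=\{k\le e^{m_j}:\mu_k\le n_{j-1}\}.$$

For $r\in\mathbb N$, the *$r$-cells* are the half-open dyadic intervals of length $2^{-r}$ in $[-r,r)$, together with the outer cell $\mathbb R\setminus[-r,r)$. A *step function* is a function which is constant on the $r$-cells for some $r$. Enumerate the integrable step functions with rational values. For $k\in\mathcal K_i$ let $q_{ik}$ be the first of them with $\|q_{ik}-g_k\|\le\delta_i$. Finally, put
$$I_j=\{(i,k,l):1\le l\le i\le j,\ k\in\mathcal K_i\},\qquad \chi_l(z)=\min\{1,(2^lz-1)_+\}.$$

The estimate is built in stages $j=1,2,\dots$. For each $\kappa=(i,k,l)\in I_j$, stage $j$ has three *inputs*: the forecast $q_{ik}$, a number $S_j^\kappa\in[0,1]$, and a step function $T_j^\kappa$ with values in $[0,1]$. All inputs are functions of $(X_0,Z_{-1},\dots,Z_{-n_{j-1}})$. We start with $S_i^\kappa=1$ and $T_i^\kappa\equiv1$.

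**Tests.** Consider the inputs of stage $j$ at time $t$. Let $r$ be the least positive integer such that all input functions are constant on the $r$-cells. A probability vector $\nu$ on these cells defines a step density $p$: the mass of each interval is spread uniformly over that interval, and the mass of the outer cell is spread uniformly over $[r,r+2^j)$.

For $q=q_{ik}[t]$ and $y\in[-r,r+2^j)$, let $\sigma_q(y)$ be the number
$$\delta_j^{-1}(2r+2^j)\,(p(y)-q(y))$$
truncated to $[-1,1]$. Extend $\sigma_q$ so that it is constant on the outer cell. The *tests* are the following functions of $y$, where $q=q_{ik}[t]$:

$$\sigma_q(y)\qquad(i=j,\ k\in\mathcal K_j),\tag{2}$$

$$S_j^\kappa[t]\cdot\chi_l(\|p-q\|)\cdot\sigma_q(y)\qquad(\kappa=(i,k,l)\in I_j),\tag{3}$$

$$T_j^\kappa[t](y)\cdot\chi_l(|p(y)-q(y)|)\cdot\operatorname{sign}(p(y)-q(y))\qquad(\kappa=(i,k,l)\in I_j).\tag{4}$$

We denote them by $\varphi_\tau$. Tests of type (2) get the weight $\pi_\tau=1/(2k(k+1))$, and the others get $\pi_\tau=1/(4j^2k(k+1))$. The weights sum to at most one. Put $\Lambda_\tau=\log(2/\pi_\tau)$. Let $\lambda_\tau=2^{-l}/16$ for type (3), and $\lambda_\tau=\min\{1/4,\sqrt{\Lambda_\tau/(4m_j)}\}$ for types (2) and (4).

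**Runs.** A run started at time $s$ begins with $W_\tau=\pi_\tau$. At each time $t=s,\dots,s+m_j-1$ it takes the first rational vector $\nu$, in a fixed enumeration, such that

$$\sum_\tau\lambda_\tau W_\tau\Big(\int\varphi_\tau\,p-\varphi_\tau(y)\Big)\le\frac1{m_j}\quad\text{for all }y\in\mathbb R.\tag{5}$$

It then observes $Y_t$ and multiplies each $W_\tau$ by $1+\lambda_\tau(\int\varphi_\tau p-\varphi_\tau(Y_t))$.

**Output.** Let $p_j^u$ be the density chosen at time $0$ by the run started at time $-u$. Write $\operatorname{av}_u$ for the average over $u=0,\dots,m_j-1$. Define $p_j=\operatorname{av}_u p_j^u$ and, for $\kappa=(i,k,l)\in I_j$,
$$S_{j+1}^\kappa=S_j^\kappa\big(1-\operatorname{av}_u\chi_l(\|p_j^u-q_{ik}\|)\big),$$
$$T_{j+1}^\kappa(y)=T_j^\kappa(y)\big(1-\operatorname{av}_u\chi_l(|p_j^u(y)-q_{ik}(y)|)\big).$$
These quantities use at most $n_j$ past observations. Our estimate is
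$$\hat f_n=p_j\qquad\text{for }n_j\le n<n_{j+1}.$$
It is a density, it has memory $n$, and its definition does not involve the distribution of the data.

One may think of $S_j^\kappa$ as a smoothed indicator of the event that the estimates of stages $i,\dots,j-1$ have all stayed within distance about $2^{-l}$ of the $k$-th candidate.

**Theorem 1** *Assume (A). In a) and b) let $n\ge3$, and let $k$ satisfy $\mu_k\le(1-\eta)n$.*

*a) It holds*
$$\mathbf E\|\hat f_n-g_k\|\le R(g_k)+20\sqrt{\frac{\log(k+1)}{\eta n}}.\tag{6}$$
*In particular,*
$$R(\hat f_n)\le B_n:=\inf_{k:\ \mu_k\le(1-\eta)n}\Big\{2R(g_k)+20\sqrt{\frac{\log(k+1)}{\eta n}}\Big\}.$$

*b) For all $x>0$,*
$$\mathbf P\Big\{\sup_{N\ge n}\|\hat f_N-f\|>x\Big\}\le\frac{20}{x}\,\mathbf E\Big(\|g_k-f\|-\frac x{24}\Big)_++c_1\,\frac{\log(k+1)+\log\log n}{n\,x^2}.\tag{7}$$

*c) If $\inf_kR(g_k)=0$, then almost surely $\|\hat f_n-f\|\to0$ and $\hat f_n(y)\to f(y)$ for Lebesgue almost all $y$.*

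Since $\min\{1,z^2\}\le z$ for $z\ge0$, inequality (7) implies

$$\mathbf P\Big\{\sup_{N\ge n}\|\hat f_N-f\|>x\Big\}\le\frac{c_2}{x}\Big(B_n+\sqrt{\frac{\log\log n}{n}}\Big).\tag{8}$$

Up to the constant and the last term, this is the bound that Markov's inequality and part a) give for the single sample size $n$.

**Corollary 1** *Assume (A).*

*a) Let $1<\gamma<2$, $n\ge3$ and $\mu_k\le(1-\eta)n$. With a constant $C$ depending only on $\gamma$ and $\eta$,*
$$\Big(\mathbf E\sup_{N\ge n}\|\hat f_N-f\|^\gamma\Big)^{1/\gamma}\le C\Big\{\big(\mathbf E\|g_k-f\|^\gamma\big)^{1/\gamma}+\sqrt{\frac{\log(k+1)+\log\log n}{n}}\Big\}.$$

*b) Let $\rho_n\downarrow0$ satisfy $B_n+\sqrt{\log\log n/n}=O(\rho_n)$. Then for every $\gamma>1$,*
$$\|\hat f_n-f\|=o\big(\rho_n(\log(1/\rho_n))^\gamma\big)\quad\text{a.s.}$$

*c) If $\inf_kR(g_k)=0$, then $n^{-1}\sum_{t=2}^n\|\hat f_t[t]-f[t]\|\to0$ a.s.*

We now turn to kernel estimates. For a lag $L\ge0$ put $V_t=(X_t,Z_{t-1},\dots,Z_{t-L})$. Let $K=\frac12\mathbb 1_{[-1,1]}$. For $\theta=(w,L,h,H)$, where $w\ge1$ is the length of the window, define
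$$g_\theta(y)=\frac{\sum_{s=-w}^{-1}K\big(|V_0-V_s|/H\big)\,K\big(|y-Y_s|/h\big)}{h\sum_{s=-w}^{-1}K\big(|V_0-V_s|/H\big)}\qquad(0/0=0).$$
This forecast has memory $w+L$. Let
$$\mathcal P_n=\big\{(w,L,h,H):\ w+L\le(1-\eta)n,\ \ h,H\in\{a/b:a,b=1,\dots,n\}\big\}.$$
These sets increase with $n$. List the $g_\theta$ so that, for every $n$, those with $\theta\in\mathcal P_n$ come first. Construct $\hat f_n$ from this list, and let $\hat\theta_n$ be the first minimizer of $\|g_\theta-\hat f_n\|$ over $\mathcal P_n$. Put $R_n^*=\min_{\theta\in\mathcal P_n}R(g_\theta)$.

**Theorem 2** *Assume (A). For all $n\ge3$ and $x>0$,*
$$R(\hat f_n)\le2R_n^*+53\sqrt{\frac{\log n}{\eta n}},\qquad R(g_{\hat\theta_n})\le3R_n^*+106\sqrt{\frac{\log n}{\eta n}},$$
$$\mathbf P\Big\{\sup_{N\ge n}\|g_{\hat\theta_N}-f\|>x\Big\}\le\frac{c_3}{x}\Big(R_n^*+\sqrt{\frac{\log n}n}\Big).$$
*Moreover $R_n^*\to0$, and almost surely*
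$$\|\hat f_n-f\|\to0\qquad\text{and}\qquad\|g_{\hat\theta_n}-f\|\to0 .$$

**Remark 1.** The almost sure statements of Theorems 1 and 2 refer to a fixed time and a growing past. If the time moves forward instead, almost sure convergence for all stationary ergodic processes is impossible even for binary data (Bailey (1976)). Corollary 1 c) gives convergence of the time average in that setting.

**Remark 2.** The factor 2 is known to be optimal already for independent data and finitely many fixed candidates, cf. Bousquet, Kane and Moran (2019) and Kale, Shaeiri and Talwar (2026).

**Remark 3.** Bott and Kohler allow a continuum of bandwidths, whereas Theorem 2 uses a finite grid. Our selected parameters may also depend on the current covariate. The comparison is with estimates using a fraction $1-\eta$ of the data, not all of it. We make no claim about computing time.

**Remark 4.** If the responses of a stationary sequence are integer-valued, adding independent noise uniform on $[0,1)$ makes (A) hold automatically. The results then apply to the conditional probabilities of any stationary sequence over a countable alphabet, with a randomized estimate.

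## 3 Examples

In the first example the $Z_t$ are independent, and $f(\cdot,x)$ is the conditional density of $Y_0$ given $X_0=x$. Then
$$R(g)=\mathbf E\int\!\!\int|g(y,x)-f(y,x)|\,dy\,\mathbf P_X(dx)$$
is the expected average $L_1$–error considered by Bott and Kohler. By Theorem 2 and Fubini's theorem, the selected kernel estimate satisfies the oracle inequality for this error, and also
$$\int|g_{\hat\theta_n}(y,x)-f(y,x)|\,dy\to0\quad\text{a.s. for }\mathbf P_X\text{–almost all }x.$$

Secondly, we consider smooth models. Let $\mathcal G_1,\mathcal G_2,\dots$ be classes of measurable maps from values of $V_0$ to densities. Each class has its own lag and its own Borel domain. Suppose that for every $b\in\mathbb N$ the class $\mathcal G_a$ has a $2^{-b}$–net of logarithmic size $O(2^{bs_a})$, with $s_a>0$, for the distance $\sup_v\|F(v)-F'(v)\|$.

Put the $i$-th element of this net, extended by zero outside its domain, at position $2^a3^b(6i+1)$ of the list. Fill the remaining positions with the kernel estimates. By Theorem 1 c) and $R_n^*\to0$, the resulting estimate satisfies (1) under (A).

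Now suppose in addition that $f=F(V_0)$ for some $F\in\mathcal G_a$. For every $b$ there is then a candidate with $\|g_k-f\|\le2^{-b}$ and $\log(k+1)=O(2^{bs_a})$. Taking $2^b$ of order $n^{1/(s_a+2)}$ in Corollary 1 a) gives
$$\mathbf E\sup_{N\ge n}\|\hat f_N-f\|=O\big(n^{-1/(s_a+2)}\big).$$
For instance, let $(V_0,Y_0)$ take values in $[0,1]^{D+1}$, and let the conditional density lie in a Hölder ball of order $\beta$ on this cube. Then $s_a=(D+1)/\beta$ (van der Vaart and Wellner (1996), Theorem 2.7.1). We obtain the rate $n^{-\beta/(2\beta+D+1)}$ familiar from independent data. No mixing condition is needed, and the estimate does not know which class contains $F$.

The third example shows that Corollary 1 b) is false for $\gamma=1$, whatever estimate is used.

**Theorem 3** *There are a process satisfying (A), with $d=1$, and a list of candidates with $B_n=O(n^{-1/4})$ such that every sequence of forecasts $f_n^*$ with memory $n$ satisfies*
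$$\limsup_{n\to\infty}\frac{\|f_n^*-f\|}{n^{-1/4}\log n}\ge\frac1{30}\quad\text{a.s.}$$

## 4 Proofs

Stationarity enters the proof of Theorem 1 only through the next lemma. In it, $\varphi_\tau^u$ denotes the test $\tau$ at time $0$ in the run of stage $j$ started at time $-u$.

**Lemma 1** *The construction is well defined. Under (A), every test $\tau$ of stage $j$ satisfies*
$$\mathbf E\operatorname{av}_u\int\varphi_\tau^u\,(p_j^u-f)\le\frac{\Lambda_\tau}{\lambda_\tau m_j}+4\lambda_\tau\,\mathbf E\operatorname{av}_u\sup_y|\varphi_\tau^u(y)|^2.\tag{9}$$
*For types (2) and (4) the left-hand side is at most $4\sqrt{\Lambda_\tau/m_j}$.*

**Proof.** Step 1: There are finitely many tests. Each is bounded by one and continuous in $\nu$; for type (4) this uses that $\chi_l$ vanishes near zero. Each is also constant on the $r$-cells. Indeed, on the outer cell we have $q=0$ and $p\le2^{-j}\le2^{-l}$, so that tests of type (4) vanish there.

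Let $\Phi(\nu)$ be the vector of the values of $\sum_\tau\lambda_\tau W_\tau\varphi_\tau$ on the cells, and let $\Pi$ be the Euclidean projection onto the probability simplex. By Brouwer's theorem there is a $\nu$ with $\nu=\Pi(\nu-\Phi(\nu))$. It satisfies $\langle\Phi(\nu),\nu-\nu'\rangle\le0$ for every probability vector $\nu'$.

Taking for $\nu'$ the vertices of the simplex shows that the left-hand side of (5) is nonpositive for all $y$. By continuity, (5) holds for some rational vector.

A step function is described by an integer and a finite vector. Every choice in the construction takes the first member of a fixed sequence satisfying a Borel condition. Hence all quantities are measurable.

Step 2: Consider one run, and let $G_\tau(t)=\int\varphi_\tau p-\varphi_\tau(Y_t)$. Since $|\lambda_\tau G_\tau(t)|\le1/2$, all $W_\tau$ stay positive. By (5) their sum grows by at most $1/m_j$ in each step, so it is at most $2$ at the end of the run. Hence
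$$\sum_t\log(1+\lambda_\tau G_\tau(t))\le\Lambda_\tau .$$
As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\frac1{m_j}\sum_tG_\tau(t)\le\frac{\Lambda_\tau}{\lambda_\tau m_j}+\frac{\lambda_\tau}{m_j}\sum_tG_\tau(t)^2.\tag{10}$$

Step 3: By stationarity, the value of $G_\tau$ at time $u$ in the run started at $0$ has the same distribution as its value at time $0$ in the run started at $-u$. The latter is
$$\int\varphi_\tau^up_j^u-\varphi_\tau^u(Y_0).$$
Its square is at most $4\sup|\varphi^u_\tau|^2$. Its conditional expectation given $\mathcal F_0$ is $\int\varphi_\tau^u(p_j^u-f)$, because $\varphi_\tau^u$ and $p_j^u$ are $\mathcal F_0$–measurable. Taking expectations in (10) proves (9).

For types (2) and (4) with $\Lambda_\tau\le m_j/4$, the last assertion follows by inserting $\lambda_\tau$. If $\Lambda_\tau>m_j/4$, the asserted bound exceeds $2$ and is trivial. □

**Proof of Theorem 1.** We may restrict attention to candidates with $R(g_k)<\infty$.

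Step 1: Let $n_i\le n<n_{i+1}$. Then $i\ge1$ and
$$n<(1+\eta/2)n_i<(1+\eta/2)^2n_{i-1}+1+\eta/2 .$$
This gives $(1-\eta)n<n_{i-1}+1$, and therefore $\mu_k\le n_{i-1}$. It also gives $n\le3n_{i-1}$. Since $(1+\eta/2)n_{j-1}\le n_j\le2n_{j-1}$, we obtain
$$m_j\ge\frac{\eta n}6\Big(1+\frac\eta2\Big)^{j-i}\quad(j\ge i),\qquad i\le\frac{\log n}{\log(1+\eta/2)},\qquad n<2^{i+1}.\tag{11}$$

At any stage $j$ we have $\sigma_q\cdot(p-q)\ge|p-q|-\delta_j/(2r+2^j)$ on $[-r,r+2^j)$, and $p=q=0$ elsewhere. Hence
$$\int\sigma_q\,(p-f)\ge\|p-q\|-\delta_j-\|q-f\|.\tag{12}$$

Step 2: We prove a). Suppose first that $k\le e^{m_i}$, so that $k\in\mathcal K_i$. Apply Lemma 1 to the test (2) of stage $i$. By (12) and convexity of the norm,
$$\mathbf E\|p_i-q_{ik}\|\le R(q_{ik})+\delta_i+4\sqrt{\frac{\log(4k(k+1))}{m_i}}.$$
We have $\|q_{ik}-g_k\|\le\delta_i$, $4k(k+1)\le(k+1)^3$ and $3\delta_i\le\sqrt{\log2/m_i}$. Therefore
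$$\mathbf E\|p_i-g_k\|\le R(g_k)+8\sqrt{\frac{\log(k+1)}{m_i}}.$$
For $k>e^{m_i}$ this holds trivially, because $\|p_i-f\|\le2$. Now (6) follows from (11) and $8\sqrt6\le20$. The triangle inequality gives $R(\hat f_n)\le B_n$.

Step 3: We prove b). The assertion is trivial for $x\ge2$. If $x<6/n$ or $k>e^{m_i}$, the last term of (7) exceeds one for $c_1$ large enough. So let $6/n\le x<2$ and $k\in\mathcal K_i$.

Choose $\varepsilon=2^{-l}$ with $x/6<\varepsilon\le x/3$. By (11) we have $1\le l\le i$. Thus $\kappa=(i,k,l)\in I_j$ for all $j\ge i$. Write $q=q_{ik}$, $D=\|q-f\|$, $S_j=S_j^\kappa$ and $\Lambda_j=\log(8j^2k(k+1))$. Put
$$z_{j,u}=\|p_j^u-q\|,\qquad a_j=\operatorname{av}_u\chi_l(z_{j,u}),\qquad b_j=\operatorname{av}_u z_{j,u}\,\chi_l(z_{j,u}).$$

The square of the test (3) is at most $S_j\chi_l(z_{j,u})$, and $4\lambda_\tau=\varepsilon/4$. Hence (9) and (12) give
$$\mathbf E\,S_jb_j\le\mathbf E\,S_ja_j\Big(D+\frac\varepsilon4\Big)+\delta_j+\frac{16\Lambda_j}{\varepsilon m_j}.$$
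We have $D+\varepsilon/4\le\varepsilon/2+(D-\varepsilon/4)_+$, and $\varepsilon a_j\le b_j$ by Lemma 2 below. So
$$\frac12\,\mathbf E\,S_jb_j\le\mathbf E\,S_ja_j\Big(D-\frac\varepsilon4\Big)_++\delta_j+\frac{16\Lambda_j}{\varepsilon m_j}.\tag{13}$$

We sum (13) over $j\ge i$. By Lemma 2, $\sum_jS_ja_j\le1$, so the error of the candidate is counted only once. Since $\|p_j-q\|\le\operatorname{av}_uz_{j,u}$, the same lemma shows that $\sum_jS_jb_j\ge\varepsilon$ whenever $\sup_{j\ge i}\|p_j-q\|>2\varepsilon$. Therefore
$$\frac\varepsilon2\,\mathbf P\Big\{\sup_{j\ge i}\|p_j-q\|>2\varepsilon\Big\}\le\mathbf E\Big(D-\frac\varepsilon4\Big)_++\sum_{j\ge i}\Big(\delta_j+\frac{16\Lambda_j}{\varepsilon m_j}\Big).$$

By Markov's inequality, $\mathbf P\{D>\varepsilon\}\le\frac4{3\varepsilon}\mathbf E(D-\varepsilon/4)_+$. Moreover $D\le\|g_k-f\|+\delta_i$. Adding the two probabilities and using $x/6<\varepsilon\le x/3$, we find
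$$\mathbf P\Big\{\sup_{j\ge i}\|p_j-f\|>x\Big\}\le\frac{20}x\,\mathbf E\Big(\|g_k-f\|-\frac x{24}\Big)_++\frac{c_4}{x^2}\sum_{j\ge i}\frac{\Lambda_j}{m_j}.$$
Here the terms containing $\delta_j$ have been absorbed by means of $\delta_j\le\Lambda_j/m_j$ and $x<2$.

Finally, $\log j\le\log i+\log(1+j-i)$. By (11) the last sum is thus at most $c_5(\log(k+1)+\log\log n)/n$. This proves (7).

Step 4: We prove c). Letting $n\to\infty$ in (7) gives
$$\mathbf P\Big\{\limsup_n\|\hat f_n-f\|>x\Big\}\le\frac{20R(g_k)}x$$
for every $k$. This proves convergence in $L_1$.

For pointwise convergence fix $k$ and $\varepsilon=2^{-l}$ with $l\ge1$. Let $i$ be so large that $\kappa=(i,k,l)\in I_i$, and put $q=q_{ik}$. Define $a_j(y)$ and $b_j(y)$ as in Step 3, but from $z_{j,u}=|p_j^u(y)-q(y)|$. Lemma 1, applied to the test (4), yields
$$\mathbf E\int T_j^\kappa\,b_j\le\mathbf E\int T_j^\kappa\,a_j\,|q-f|+4\sqrt{\Lambda_j/m_j}\qquad(j\ge i).$$
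We sum over $j$, apply Lemma 2 for each $y$, and use Markov's inequality for $|q-f|$. This gives
$$(\mathbf P\otimes\mathrm{Leb})\Big\{\limsup_j|p_j(y)-f(y)|>3\varepsilon\Big\}\le\frac1\varepsilon\Big(2R(g_k)+2\delta_i+4\sum_{j\ge i}\sqrt{\Lambda_j/m_j}\Big).$$
The series converges, because $m_j$ grows geometrically. Let $i\to\infty$ and then take the infimum over $k$. The left-hand side is thus zero for every $l$. □

**Lemma 2** *Let $\varepsilon=2^{-l}$, and let $z_{j,u}\ge0$ for $j\ge i$ and $0\le u<m_j$. Put*
$$a_j=\operatorname{av}_u\chi_l(z_{j,u}),\quad b_j=\operatorname{av}_uz_{j,u}\,\chi_l(z_{j,u}),\quad S_i=1,\quad S_{j+1}=S_j(1-a_j).$$
*Then $b_j\ge\varepsilon a_j$ and $\sum_{j\ge i}S_ja_j\le1$. If $\operatorname{av}_uz_{J,u}\ge2\varepsilon$ for some $J\ge i$, then $\sum_{j\ge i}S_jb_j\ge\varepsilon$.*

**Proof.** The first claim holds because $\chi_l$ vanishes on $[0,\varepsilon]$. The second follows from $S_ja_j=S_j-S_{j+1}$.

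Next, $z(1-\chi_l(z))\le\varepsilon$ for all $z\ge0$. This is clear for $z\le\varepsilon$ and for $z\ge2\varepsilon$. For $z=(1+s)\varepsilon$ with $0\le s\le1$, the left-hand side equals $(1-s^2)\varepsilon$. Hence $b_J\ge\operatorname{av}_uz_{J,u}-\varepsilon\ge\varepsilon$, and
$$\sum_{j=i}^JS_jb_j\ge\varepsilon\sum_{j=i}^{J-1}S_ja_j+\varepsilon S_J=\varepsilon(1-S_J)+\varepsilon S_J=\varepsilon.\qquad\square$$

**Proof of Corollary 1.** a) Put $D=\|g_k-f\|$ and $\Delta^2=c_1(\log(k+1)+\log\log n)/n$. The last term of (7) may be replaced by $\min\{1,\Delta^2/x^2\}$. Multiplying by $\gamma x^{\gamma-1}$ and integrating over $x>0$ gives
$$\mathbf E\sup_{N\ge n}\|\hat f_N-f\|^\gamma\le\frac{20\cdot24^{\gamma-1}}{\gamma-1}\,\mathbf ED^\gamma+\frac2{2-\gamma}\,\Delta^\gamma .$$

b) Choose $1<\gamma'<\gamma$ and let $N_a=\min\{n:\rho_n\le2^{-a}\}$. By (8),
$$\mathbf P\Big\{\sup_{N\ge N_a}\|\hat f_N-f\|>2^{-a}a^{\gamma'}\Big\}=O(a^{-\gamma'}).$$
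Almost surely only finitely many of these events occur. If $2^{-a-1}<\rho_n\le2^{-a}$, then $n\ge N_a$, and the assertion follows.

c) The sequence $M_a[t]=\sup_{N\ge a}\|\hat f_N[t]-f[t]\|$ is stationary and bounded by $2$. By the ergodic theorem its time averages converge almost surely to a limit with mean $\mathbf EM_a[0]$. For every $a$, this limit bounds the upper limit of the averages in c). By Theorem 1 c) and dominated convergence, $\mathbf EM_a[0]\to0$. □

**Proof of Theorem 2.** We have $|\mathcal P_n|\le n^6$. So the position $k$ of any $\theta\in\mathcal P_n$ in the list satisfies $\log(k+1)\le7\log n$. The bound on $R(\hat f_n)$ follows from Theorem 1 a) and $20\sqrt7\le53$.

Let $\theta\in\mathcal P_n$ attain $R_n^*$. For $N\ge n$ we have $\|g_{\hat\theta_N}-\hat f_N\|\le\|g_\theta-\hat f_N\|$. The triangle inequality gives
$$\|g_{\hat\theta_N}-f\|\le\|g_\theta-f\|+2\min\big\{\|\hat f_N-g_\theta\|,\ \|\hat f_N-f\|\big\}.$$
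For $N=n$, the first term of the minimum and (6) yield the bound on $R(g_{\hat\theta_n})$. The second term, together with (8) and Markov's inequality, yields the maximal inequality.

By Lemma 3 below, $R_n^*\to0$. The almost sure convergence now follows from the maximal inequality and Theorem 1 c). □

**Lemma 3** *Under (A), with $\theta=(w,L,1/b,1/b)$ and $b\in\mathbb N$,*
$$\limsup_{L\to\infty}\ \limsup_{b\to\infty}\ \limsup_{w\to\infty}R(g_\theta)=0.\tag{14}$$
*In particular $R_n^*\to0$.*

**Proof.** Step 1: Suppose that the process is ergodic. Let $F(v)$ be the conditional density of $Y_0$ given $V_0=v$, so that $F(V_0)=\mathbf E\{f\mid V_0\}$. Let $F_H(v)$ be the $\mathbf P_{V_0}$–average of $F$ over the closed ball with centre $v$ and radius $H$. This ball has positive measure for $\mathbf P_{V_0}$–almost all $v$.

Adams and Nobel (2010) showed that, for a stationary ergodic sequence in a complete separable metric space, relative frequencies converge almost surely uniformly over every countable class of Borel sets with finite VC dimension. We apply this to $(V_{-s},Y_{-s})_{s\ge1}$ and to products of closed balls and closed intervals. The indicator of each such product is a pointwise limit of indicators of products with rational parameters, so the convergence is uniform over all of them.

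Thus almost surely, for all $y$,
$$g_\theta(y)\to\big(K_h*F_H(V_0)\big)(y)\qquad(w\to\infty),$$
where $K_h=h^{-1}K(\cdot/h)$. By Scheffé's lemma this convergence also holds in $L_1$. Moreover,
$$\|K_h*F_H(v)-F(v)\|\le\|F_H(v)-F(v)\|+\|K_h*F(v)-F(v)\|.$$
The second term tends to zero as $h\to0$. The first tends to zero as $H\to0$ for $\mathbf P_{V_0}$–almost all $v$. To see this, apply the Lebesgue–Besicovitch differentiation theorem to $v\mapsto\|F(v)-q\|$, for all $q$ in a countable dense subset of $L_1$.

By dominated convergence, the two inner limits in (14) therefore give $\mathbf E\|\mathbf E\{f\mid V_0\}-f\|$. Since $\sigma(V_0)$ increases to $\mathcal F_0$ as $L\to\infty$, this tends to zero by martingale convergence.

Step 2: In general, decompose the law of the process into its ergodic components. The component is almost surely determined by the limits of the empirical distributions of finite blocks in the past. So it is $\mathcal F_0$–measurable. Consequently the identities
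$$\mathbf E\Big\{\mathbb 1_A\Big(\mathbb 1_B(Y_0)-\int_Bf\Big)\Big\}=0$$
hold under almost every component, simultaneously for all $A$ and $B$ in countable algebras generating $\mathcal F_0$ and the Borel sets. Hence almost every component satisfies (A) with the same function $f$.

The risk $R(g_\theta)$ is the mixture of the risks under the components, and these are bounded by $2$. Three applications of the reverse Fatou lemma give (14).

Every $\theta$ occurring in (14) belongs to $\mathcal P_n$ for all large $n$. Hence $R_n^*\to0$. □

**Proof of Theorem 3.** Let $X_t$ and $U_t$, $t\in\mathbb Z$, be independent and uniform on $[0,1]$. Put $N_k=256^k$, $\alpha_k=k4^{-k}$, $\psi=\mathbb 1_{[0,1/2)}-\mathbb 1_{[1/2,1)}$ and
$$A_t=\sum_{k\ge1}\alpha_k\mathbb 1_{\{X_{t-N_k}\le1/k\}}\in[0,4/9].$$
Let $Y_t$ be the $U_t$–quantile of the density $\mathbb 1_{[0,1)}+A_t\psi$. Then (A) holds with $f=\mathbb 1_{[0,1)}+A_0\psi$.

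Write $\xi_k=\mathbb 1_{\{X_{-N_k}\le1/k\}}$. The candidate $g_k=\mathbb 1_{[0,1)}+\psi\sum_{i\le k}\alpha_i\xi_i$ has memory $N_k$ and risk $4^{-k}/3$. Hence $B_n=O(n^{-1/4})$.

Let $\mathcal H_k=\sigma(X_0,Z_{-1},\dots,Z_{-N_k/2})$. The variables $\xi_1,\dots,\xi_{k-1}$ are $\mathcal H_k$–measurable. The variable $\xi_k$ is independent of $\mathcal H_k$, because $t-N_i\ne-N_k$ for all $i$ and all $-N_k/2\le t\le-1$. Define $\hat\xi_k=1$ if
$$\int\psi f^*_{N_k/2}-\sum_{i<k}\alpha_i\xi_i>\frac34\alpha_k,$$
and $\hat\xi_k=0$ otherwise.

We have $\int\psi f=A_0$ and, for $k\ge3$,
$$\sum_{i>k}\alpha_i=4^{-k}\Big(\frac k3+\frac49\Big)\le\frac{\alpha_k}2 .$$
So for $k\ge3$, the inequality $\|f^*_{N_k/2}-f\|<\alpha_k/4$ implies $\hat\xi_k=\xi_k$.

On the other hand, the event $\{\hat\xi_k\ne\xi_k\}$ belongs to $\mathcal H_{k+1}$. For $k\ge2$ its conditional probability given $\mathcal H_k$ is at least $1/k$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often almost surely.

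For $n=N_k/2$ we have $n^{-1/4}\log n\le2^{1/4}\log(256)\,\alpha_k\le7\alpha_k$, and the assertion follows. □
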